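\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Estimating a Full AdaGrad preconditioner\\ costs as much as matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full AdaGrad uses the inverse square root of the covariance of the gradient as a preconditioner. Godichon-Baggioni, Lu and Portier estimate this matrix with $O(Nd)$ operations by averaging blocks of $d$ gradients, which divides the effective sample size by $d$. We determine how much of this loss is unavoidable, for Gaussian data with an arbitrary covariance and for all programs made of real arithmetic and comparisons. Up to a factor $d^{o(1)}$, reaching the accuracy of $n=d^{\alpha}$ observations costs one exact product of a $d\times n$ matrix by an $n\times d$ matrix, however many observations are available. With $O(d^2)$ memory and $O(Nd)$ operations, the best asymptotic risk is $d^{\omega+o(1)}/N$, where $\omega$ is the exponent of matrix multiplication, whereas the unconstrained risk is of order $d^2/N$. Both results follow from a bound on the Fisher information that a short computation can extract. We also identify the arithmetic complexity of learning a Gaussian distribution in total variation.
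\end{abstract}

\section{Introduction}

To minimize $F(\theta)=\E[f(X,\theta)]$ over $\R^d$, the full-matrix AdaGrad algorithm of \citet{DHS} rescales each stochastic gradient by an estimate of $\Sigma^{-1/2}$, where $\Sigma$ is the covariance of the gradient. A gradient has only $d$ entries, so maintaining this matrix dominates the cost. Several methods therefore replace it by a low-rank approximation \citep{GGT,Sketchy}.

\citet{GLP} keep the whole matrix. Apart from a truncation and an averaging step, their estimate is
\[
A_{t+1}=A_t-\gamma_{t+1}\left(d\,A_t\bar g_{t+1}\bar g_{t+1}^TA_t-I_d\right),
\]
where $\bar g_{t+1}$ is the mean of $d$ new gradients. It processes $N$ gradients with $O(Nd)$ operations and $O(d^2)$ memory. They prove its consistency through the loss
\begin{equation}\label{loss}
\Loss(A,\Sigma)=\left\|A\Sigma A^T-I_d\right\|_F^2 ,
\end{equation}
and they leave open the effect of the dimension. Their experiments show that the blocks increase the error on $\Sigma^{-1/2}$. Indeed, the recursion sees only $N/d$ vectors. The benchmark risk for that many observations is of order $d^3/N$, against $d^2/N$ for the whole sample.

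Can another estimate with $O(Nd)$ operations avoid this loss? We show that, with $O(d^2)$ memory, the optimal risk is
\[
\frac{d^{\omega+o(1)}}{N},
\]
where $\omega$ is the exponent of matrix multiplication. We also find the optimal trade-off between risk and cost for larger memories. The upper bounds come from applying fast matrix multiplication to a subsample, and they are elementary. Our contribution is the lower bound. It uses no hardness conjecture, and the estimate need not be unbiased, quadratic, equivariant or continuous.

The closest earlier work is that of \citet{CDGW}. They estimate a Gaussian covariance robustly in about the time needed to compute the empirical covariance. They raise the question of whether this time can be beaten, even without outliers, and give a lower bound for oblivious sketching as evidence that it is hard to do so. Theorem \ref{theo:cost} and Corollary \ref{cor:tv} answer this question for the affine-invariant loss in the algebraic model of computation.

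Many \emph{exact} problems of linear algebra are known to be as hard as matrix multiplication \citep{BS,BKL,BCS}. So are rank tests and the evaluation of any nonzero polynomial that vanishes on the matrices of low rank \citep{Lickteig,Andrews}. Conditional hardness is also known for very accurate approximations of spectral sums \citep{MNSUW}. These results do not cover estimation. An estimate has no prescribed value, it only has to be good on most samples, and it may differ from the empirical covariance by as much as the statistical error. We know of no earlier bound that ties the cost of an arbitrary covariance estimate to matrix multiplication.

Our proof hides the unknown part of $\Sigma$ in the small residuals of a regression. Everything that a program learns from these residuals is then described by a family of polynomials. If their Hessians have large rank, the program contains an algorithm for matrix multiplication. Otherwise the polynomials are constant on affine spaces of small codimension, and they carry little Fisher information.

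Section \ref{sec:frame} describes the data and the programs. Section \ref{sec:cost} gives the information bound and the cost of estimation when memory is unlimited. Section \ref{sec:stream} treats streaming estimates, and Section \ref{sec:appli} gives applications. All proofs are in Section \ref{sec:proofs}.

\section{Framework}\label{sec:frame}

Throughout, $d\ge 32$, and $c,C$ denote positive absolute constants that may change from line to line.

\begin{assumption}\label{ass:data}
The observations are i.i.d.\ with law $\mathcal N(0,\Sigma)$, where $\Sigma$ is an unknown positive definite $d\times d$ matrix. Their supply is unlimited.
\end{assumption}

This is the law of the gradients at the minimizer for $f(X,\theta)=\frac12\|\theta-X\|^2$ with $X\sim\mathcal N(0,\Sigma)$. A lower bound in this case holds for every class of problems that contains it.

\begin{assumption}\label{ass:prog}
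The estimate $\hat A$ is produced by a program whose registers hold real numbers.
\begin{itemize}
\item Each operation $+,-,\times,\div$ and each test of the sign of a register costs one. Almost surely, no division by zero occurs.
\item Copying a register, loading a real constant and loading the next observation are free.
\item The instructions and the constants may depend in any measurable way on a random seed and on the outcomes of earlier tests.
\item $\hat A$ is any measurable function of the seed, of the test outcomes and of $d^2$ final registers.
\end{itemize}
\end{assumption}

The program has \emph{cost} $T$ if no run uses more than $T$ charged instructions. It has \emph{memory} $S$ if it uses at most $S$ registers. This is a randomized algebraic computation tree followed by a free final step. That step may include an inversion or a matrix square root, so it does not matter whether the program itself estimates $\Sigma$, $\Sigma^{-1}$ or $\Sigma^{-1/2}$. The recursions of \citet{GLP}, with their truncations and weighted averages, are programs of this kind.

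For $x,y,z\ge0$, let $\omega(x,y,z)$ be the exponent of the product of a $t^x\times t^y$ matrix by a $t^y\times t^z$ matrix. Set $\omega=\omega(1,1,1)$ and
\[
\MM(m)=d^{\,\omega(1,1,\log_d m)},\qquad m\ge d .
\]
Thus $\MM(m)$ is the asymptotic cost of a $d\times m\times d$ product, and $\MM(d)=d^\omega$. We use the following classical facts \citep[see][and Chapter 15 of \citealp{BCS}]{LR}. The function $\omega(x,y,z)$ is the same over $\R$ and $\C$. It is symmetric, nondecreasing, positively homogeneous and subadditive, and
\[
x+y\le\omega(x,y,z)\le x+y+z .
\]
The \emph{border rank} of a trilinear form is the least $r$ such that the form is a limit of sums of $r$ products of three linear forms. The border rank of an $a\times b\times e$ matrix product is at least $\exp\omega(\ln a,\ln b,\ln e)$.

In particular $md\le\MM(m)\le\MM(n)\le (n/m)\MM(m)$ for $n\ge m$. It is known that $\omega<2.372$ \citep{ADVXXZ}, and a recent preprint gives $\omega\le9/4$ \citep{OAI}. Our proofs use neither bound.

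\section{The cost of estimating $\Sigma^{-1/2}$}\label{sec:cost}

\subsection{The information extracted by a short computation}

Let $p=\lfloor d/4\rfloor$, $q=2p$ and $\ell=d-q$. Given $\Gamma\in\R^{\ell\times q}$ and $\tau>0$, consider the observations, written as row vectors,
\begin{equation}\label{model}
x=\left(u,\;u\Gamma+\tau zK_\Theta\right),\qquad
K_\Theta=\begin{pmatrix}I_p&\Theta\\0&I_p\end{pmatrix},
\end{equation}
where $u\in\R^\ell$ and $z\in\R^q$ are independent standard Gaussian vectors. Their covariance is denoted by $\Sigma_\Theta$. Only $\Theta\in\R^{p\times p}$ is unknown: the program may use $\Gamma$ and $\tau$.

For an integer $m\ge d$, put
\[
R_m=\left\lceil\frac{\MM(m)}{60(1+\ln d)}\right\rceil-1\;\ge\;\frac{\MM(m)}{120(1+\ln d)} .
\]
A \emph{round of size $m$} is a deterministic program of cost $R_m$, with no limit on memory. Its \emph{message} consists of its test outcomes and of the exact contents of $md$ registers. Let $\Xi$ be the score in $\Theta$ of the observations available to the round. The trace of the Fisher information of the message is
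\[
\mathcal I(\Theta)=\E_\Theta\left\|\E_\Theta[\,\Xi\mid\text{message}\,]\right\|_F^2 .
\]

\begin{theo}\label{theo:info}
Let $m\ge d$ be an integer. For almost every $\Gamma$ there is $\tau>0$ such that every round of size $m$ satisfies
\[
\mathcal I(\Theta)\le 3mdp\qquad\text{for all }\Theta\in[-2,2]^{p\times p}.
\]
\end{theo}

One observation has information $p^2$, so the message is worth at most $15m$ observations. The $md$ registers could have held $m$ raw observations at no cost. Hence, until it has nearly paid for a matrix product, a program cannot summarize the data much better than by subsampling.

\subsection{Optimal cost for a given accuracy}

Let $\mathsf T(d,n)$ be the least cost of a program such that $\sup_\Sigma\E\,\Loss(\hat A,\Sigma)\le d^2/n$. Up to a constant, this is the accuracy of the empirical covariance of $n$ observations.

\begin{theo}\label{theo:cost}
Under Assumptions \ref{ass:data} and \ref{ass:prog}, for all $n\ge Cd$,
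\[
\mathsf T(d,n)\ge\frac{c\,\MM(n)}{\ln d}.
\]
Conversely, for fixed $\alpha\ge1$ and $\eta>0$, and for $n=O(d^\alpha)$, one has $\mathsf T(d,n)=O\left(d^{\,\omega(1,1,\alpha)+\eta}\right)$.
\end{theo}

The empirical covariance, computed by fast matrix multiplication, thus has the optimal exponent. Neither sketching nor a larger sample can lower it. Since $\|\cdot\|_F^2\le d\|\cdot\|_{op}^2$, the lower bound also holds under the requirement $\E\|\hat A\Sigma\hat A^T-I_d\|_{op}^2\le d/n$.

\section{Streaming estimates with $O(Nd)$ operations}\label{sec:stream}

A streaming program cannot store enough observations to use a long rectangular product. The next theorem shows that the best strategy is to multiply blocks that fill the memory.

\begin{theo}\label{theo:memory}
Suppose that Assumptions \ref{ass:data} and \ref{ass:prog} hold, and let $m\ge d$ be an integer. Every program with memory $md$ and cost $T$ satisfies
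\[
\sup_\Sigma\E\,\Loss(\hat A,\Sigma)\ge\frac{c\,d^2}{m}\left(1+\frac{T\ln d}{\MM(m)}\right)^{-1}.
\]
Conversely, fix $\alpha\ge1$ and $\eta>0$, and let $m=\lceil d^\alpha\rceil$. For every $n\ge m$, the risk $d^2/n$ is attained with memory $O(md)$ and cost $O\left(d^\eta\MM(m)\,n/m\right)$.
\end{theo}

Recursive estimates are usually studied for a fixed $\Sigma$ as $N\to\infty$, and their transient phase may depend badly on $\Sigma$. A minimax bound at fixed $N$ says little about them. However, the pair $(\Gamma,\tau)$ in Theorem \ref{theo:info} does not depend on $N$, and this gives a bound at a single covariance matrix.

\begin{theo}\label{theo:asymp}
Suppose that Assumptions \ref{ass:data} and \ref{ass:prog} hold, and let $\kappa\ge1$ be an integer. For each $N$, let $\hat A_N$ have memory $\kappa d^2$ and cost $\kappa Nd$. Then there is a matrix $\Sigma$, independent of $N$, such that
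\[
\limsup_{N\to\infty}\;N\,\E\,\Loss(\hat A_N,\Sigma)\ge\frac{c\,d^{\omega}}{\kappa^2\ln d}.
\]
Conversely, for every $\eta>0$ there are estimates that use at most $N$ observations, memory $O(d^2)$ and $O(Nd)$ operations, and for which this upper limit is $O(d^{\omega+\eta})$ for all $\Sigma$.
\end{theo}

The statistical price of a linear cost is therefore a factor $d^{\omega-2+o(1)}$. In particular, the risk $d^{2+o(1)}/N$ can be reached with memory $d^{2+o(1)}$ and $Nd^{1+o(1)}$ operations if and only if $\omega=2$.

\section{Applications}\label{sec:appli}

\subsection{Preconditioners in the linear model}

The simulations of \citet{GLP} use the model $Y=X^T\theta^*+\varepsilon$, with $X\sim\mathcal N(0,\Sigma)$ and an independent $\varepsilon\sim\mathcal N(0,1)$. There the covariance of the gradient and the Hessian $H$ are both equal to $\Sigma$. When $\theta^*=0$, the responses are independent of the covariates and can be included in the random seed. Our lower bounds then apply.

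They cover the Full AdaGrad preconditioner $\Sigma^{-1/2}$. They also cover the matrix $H^{-1}$ of stochastic Newton methods \citep{GPS} and the asymptotic covariance $H^{-1}\Sigma H^{-1}$ used in confidence regions. Both are equal to $\Sigma^{-1}$, and a positive semi-definite estimate $\hat\Omega$ satisfies
\[
\left\|\Sigma^{1/2}\hat\Omega\Sigma^{1/2}-I_d\right\|_F^2=\Loss\big(\hat\Omega^{1/2},\Sigma\big).
\]
Averaged gradient methods estimate $\theta^*$ efficiently with $O(Nd)$ operations. With that budget and $O(d^2)$ memory, none of these three matrices can be estimated efficiently in all dimensions unless $\omega=2$.

\subsection{Learning a Gaussian distribution}

\begin{cor}\label{cor:tv}
Let $0<\varepsilon\le c$. Suppose that a program returns a positive definite matrix $\hat\Sigma$ such that
\[
\sup_\Sigma\E\,\mathrm{TV}\big(\mathcal N(0,\hat\Sigma),\mathcal N(0,\Sigma)\big)\le\varepsilon .
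\]
Then its cost is at least $c\,\MM(d^2/\varepsilon^2)/\ln d$.
\end{cor}

The empirical covariance of $O(d^2/\varepsilon^2)$ observations has this accuracy. For a small fixed $\varepsilon$, the arithmetic complexity of the problem is thus $d^{\,\omega(1,1,2)+o(1)}$.

\section*{Conclusion}

The optimal trade-off between risk, cost and memory for estimating $\Sigma^{-1/2}$ is given by the exponents of matrix multiplication. With $O(Nd)$ operations and $O(d^2)$ memory, the factor $d$ lost by block averaging can be reduced to $d^{\omega-2+o(1)}$, and no further.

The result has two limits. First, roots and other non-rational functions are allowed only in the final step. Second, the hard covariance matrices are very ill conditioned, and our compactness argument gives no bound on their condition number. Some ill conditioning is needed under Assumption \ref{ass:prog}. If the spectrum is known to lie in $[\lambda,1]$, then $O(\ln(dn/\lambda))$ tests locate each observed coordinate accurately enough, and the free final step can do the rest. We do not settle the case of well-conditioned matrices on machines with a finite program.

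\section{Proofs}\label{sec:proofs}

We use the following facts about semi-algebraic sets and maps \citep{BCR,vdD}.
\begin{itemize}
\item[(S1)] A set defined by a first-order formula over the ordered field $\R$ is semi-algebraic. It either has an interior point or has a closure of measure zero.
\item[(S2)] A semi-algebraic family of nonempty sets has a semi-algebraic selection.
\item[(S3)] A semi-algebraic map on an open set is analytic outside a closed set of measure zero.
\item[(S4)] In a semi-algebraic family of functions of one variable, each function is piecewise continuous and monotone, with a number of pieces that is bounded over the family.
\end{itemize}

\subsection{Proof of Theorem \ref{theo:info}}

Write $S=md$ and $R=R_m$.

\paragraph{Reduction to polynomials.}
A round is a ternary tree of depth at most $R$. Each of its paths uses at most $2R+S$ observed coordinates and constants. After deleting unused observations, we may assume that every round has access to $\nu=3^R(2R+S)$ observations. There are then finitely many \emph{shapes} of trees, and a round is a shape together with a vector $s$ of constants. Stacking the observations in rows gives
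\begin{equation}\label{subst}
X=(U,\;U\Gamma+\tau V),\qquad V=ZK_\Theta .
\end{equation}
With $Z=(Z_1,Z_2)$ and $Z_1,Z_2\in\R^{\nu\times p}$, the score is $\Xi=Z_1^TZ_2$.

Represent each value by a numerator and a denominator. An arithmetic operation then needs at most three multiplications, and a test becomes a test of the product of the two. We let the message contain both the numerators and the denominators of its $S$ registers, which can only increase $\mathcal I$.

Along a given path of a given shape, we obtain tested polynomials $f_1,\dots,f_h$, with $h\le R$, and returned polynomials $w=(w_1,\dots,w_{2S})$. They are computed from $(s,X)$ without division and with at most $3R$ multiplications, so their degrees are at most $D_0=2^{3R}$. Fix an integer $D$ such that
\begin{equation}\label{degree}
\binom{D+r}{r}>\binom{DD_0+r-1}{r-1},\qquad 1\le r\le 2S .
\end{equation}
This is possible because the two sides have degrees $r$ and $r-1$ in $D$.

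\paragraph{Limit polynomials.}
Through \eqref{subst}, regard $f_j$ and $w_j$ as polynomials in $(U,V)$. Let $\mathcal E(\Gamma,\tau)$ be the set of all families
\begin{equation}\label{family}
a=\big(c_1f_1,\dots,c_hf_h,\;P_1(w),\dots,P_{2S}(w)\big),
\end{equation}
where $s$ and the real numbers $c_j$ are arbitrary, and the $P_j$ are arbitrary polynomials of degree at most $D$. It is a subset of a fixed finite-dimensional space, which we equip with a Euclidean norm. Put
\[
\mathcal E(\Gamma)=\Big\{a:\ \liminf_{\tau\downarrow0}\dist\big(a,\mathcal E(\Gamma,\tau)\big)=0\Big\}.
\]
For a finite family $a=(a_j)$ of polynomials in $(U,V)$, define
\begin{equation}\label{defk}
k(a)=\max_{\lambda,\mu,U,V}\ \rank\nabla_V^2\Phi(U,V),\qquad
\Phi=\sum_j\left(\lambda_ja_j+\mu_ja_j^2\right).
\end{equation}
This number is unchanged by an invertible linear change of the variable $V$. The first lemma says that a cheap program only produces families with small $k(a)$.

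\begin{lem}\label{lem:rank}
For almost every $\Gamma$, for every shape and every path, all $a\in\mathcal E(\Gamma)$ satisfy $k(a)\le 3S-1$.
\end{lem}

The second lemma describes such families.

\begin{lem}\label{lem:flats}
Let $a$ be a finite family of polynomials in $(U,Z)$, and let $k=k(a)$. There is an open set $\Omega$ of full measure that is partitioned into sets $\{U\}\times\mathcal F$, called flats, where $\mathcal F$ is an affine subspace of codimension $k$. Moreover:
\begin{itemize}
\item[(i)] every $a_j$ is constant on every flat;
\item[(ii)] every flat has a neighbourhood that is the image of a diffeomorphism $\Psi$ defined on $\mathcal Y\times\R^{\nu q-k}$, with $\mathcal Y$ open, such that each $\Psi(y,\cdot)$ is an affine isometry onto a flat and $|\det D\Psi(y,t)|$ does not depend on $t$.
\end{itemize}
\end{lem}

These lemmas are proved in Sections \ref{sec:rank} and \ref{sec:flats}.

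\paragraph{Passing to the limit.}
Fix $\Gamma$ as in Lemma \ref{lem:rank}, and suppose that the conclusion of the theorem fails. Then there are $\tau_i\to0$, matrices $\Theta_i\to\Theta$ and rounds of a common shape with $\mathcal I_i>3Sp$. We work in the variables $(U,Z)$, whose law is standard Gaussian for every $i$. Let $g_i=\E[\Xi\mid\text{message}_i]$. Along a subsequence, $g_i$ converges weakly in $L^2$ to some $g$, and the set of paths of positive probability does not depend on $i$. We pass to further subsequences without mention.

Fix one of these paths. A test whose outcome is zero must be the zero polynomial, and we ignore it. After changes of sign, the path is followed exactly when the other tested polynomials are positive. Once divided by their norms, they converge to nonzero polynomials $a_j$. Let $\mathcal O$ be the open set where all these $a_j$ are positive. The indicator of the path converges almost everywhere to that of $\mathcal O$. Hence the sets $\mathcal O$ of the different paths form a partition up to a null set.

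We may assume that the maximal rank $r$ of the differential of $w^{(i)}$ does not depend on $i$. Let
\[
\mathcal V_i=\{P(w^{(i)}):\deg P\le D\}.
\]
Since $r$ components of $w^{(i)}$ are algebraically independent, $\dim\mathcal V_i\ge\binom{D+r}{r}$. We may assume that $\mathcal V_i$ converges in a Grassmannian to a space $\mathcal V$ of polynomials of degree at most $DD_0$.

We claim that $\mathcal V$ contains $r$ polynomials whose differentials are independent at some point. Otherwise, the map formed by a basis of $\mathcal V$ has maximal rank $r'<r$. Take a point where this rank is attained, and an $r'$-dimensional affine space through it that is transverse to the fibre. By the constant rank theorem, an element of $\mathcal V$ that vanishes on this affine space vanishes on an open set, and is therefore zero. So $\dim\mathcal V\le\binom{DD_0+r-1}{r-1}$, which contradicts \eqref{degree}.

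Let $b\in\mathcal V^r$ be given by the claim, and choose $b^{(i)}\in\mathcal V_i^r$ with $b^{(i)}\to b$. Since $K_{\Theta_i}^{-1}\to K_\Theta^{-1}$, the family formed by the $a_j$ and $b$, completed by zeros and written in the variable $V=ZK_\Theta$, belongs to $\mathcal E(\Gamma)$. Lemmas \ref{lem:rank} and \ref{lem:flats} give flats of codimension at most $3S-1$ on which the $a_j$ and $b$ are constant.

\paragraph{The limit $g$ is constant on flats.}
Remove from $\Omega\cap\mathcal O$ the preimage under $b$ of the closure of the set of critical values of $b$. (If $r=0$, remove nothing.) By Sard's theorem and (S1), this closure is a null set. Its preimage is also null, because $b$ is a submersion almost everywhere. The remaining set $\Omega'$ is open, is a union of flats and has full measure in $\mathcal O$. On this set, $db$ has rank $r$.

Let $\xi$ be a smooth vector field that is tangent to the flats and has compact support in $\Omega'$. For large $i$, the chosen path is followed on a neighbourhood of this support, and $db^{(i)}$ has rank $r$ there. As $b^{(i)}$ is a function of $w^{(i)}$ and $\rank dw^{(i)}\le r$, we have $\ker db^{(i)}=\ker dw^{(i)}$ on that neighbourhood.

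Let $\xi_i$ be the orthogonal projection of $\xi$ on this kernel. Since $db\,\xi=0$, we have $\xi_i\to\xi$ in $C^1$. The flow $\varphi_t$ of $\xi_i$ preserves the message, and so it preserves $g_i$. A change of variables gives $\int g_i\,(\det D\varphi_t-1)=0$, with respect to Lebesgue measure. Differentiating at $t=0$ gives $\int g_i\dv\xi_i=0$, and in the limit
\[
\int g\dv\xi=0 .
\]
In the coordinates of Lemma \ref{lem:flats}(ii), this says that the distributional derivatives of $g$ in $t$ vanish. Hence $g$ is almost everywhere a function of $y$ alone.

\paragraph{Variance on a flat.}
Countably many of the neighbourhoods in Lemma \ref{lem:flats}(ii) cover $\Omega'$. They are unions of flats, so we can make them disjoint by restricting $y$ to Borel sets. Because the Jacobian does not depend on $t$, the conditional law of $Z$ given its flat is Gaussian. Its covariance is $I-\Pi$, where $\Pi$ is an orthogonal projector of rank at most $3S-1$.

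Regard $Z$ as a vector of $\R^{\nu q}$. Then $\Xi_{jl}=Z^TQ_{jl}Z$, where
\[
Q_{jl}=\tfrac12\,I_\nu\otimes\left(e_je_{p+l}^T+e_{p+l}e_j^T\right),\qquad
2\|Q_{jl}\|_F^2=\nu,\qquad \sum_{j,l\le p}Q_{jl}^2=\frac p4\,I .
\]
Whatever the conditional mean of $Z$ is, the conditional variance of $\Xi_{jl}$ is at least
\[
2\|(I-\Pi)Q_{jl}(I-\Pi)\|_F^2\ge\nu-4\tr\left(\Pi Q_{jl}^2\right).
\]
We sum over $j,l$ and use that $g$ is constant on flats. This gives $\E\|\Xi-g\|_F^2\ge\nu p^2-(3S-1)p$. On the other hand, $\E\|\Xi\|_F^2=\nu p^2$, so the weak lower semicontinuity of the norm gives
\[
\E\|\Xi-g\|_F^2\le\liminf_i\E\|\Xi-g_i\|_F^2=\liminf_i\left(\nu p^2-\mathcal I_i\right)\le\nu p^2-3Sp .
\]
The two inequalities are incompatible. \qed

\subsection{Proofs of Theorems \ref{theo:cost}, \ref{theo:memory} and \ref{theo:asymp}}

A \emph{protocol} runs $J$ rounds of size $m$ on independent samples. Each round is chosen as a measurable function of a random seed and of the earlier messages. The estimate $\hat A$ is any measurable function of the seed and of all the messages.

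Fix $(\Gamma,\tau)$ as in Theorem \ref{theo:info}, and let $\delta^2=p/(3Jmd)$. For $\|\Theta_0\|_{op}\le1$, let $\rho_{\Theta_0}$ be the law under which the entries of $\Theta-\Theta_0$ are independent with density $\delta^{-1}\cos^2(\pi x/(2\delta))$ on $[-\delta,\delta]$.

\begin{lem}\label{lem:risk}
There is an absolute constant $c_0\in(0,1]$ such that every protocol satisfies
\[
\int\E_\Theta\min\left\{\frac{Jm}{d^2}\,\Loss(\hat A,\Sigma_\Theta),\,1\right\}\rho_{\Theta_0}(d\Theta)\ge c_0 .
\]
\end{lem}

This lemma is proved in Section \ref{sec:risk}.

\paragraph{Lower bound in Theorem \ref{theo:cost}.}
Let $m=\lfloor c_0n/2\rfloor$, which is at least $d$ when $n\ge Cd$. A program of cost $R_m$ is a protocol with one round, because its final step uses $d^2\le md$ registers. By Lemma \ref{lem:risk}, its maximal risk is at least $c_0d^2/m>d^2/n$. Hence $\mathsf T(d,n)>R_m$, and it remains to use $\MM(m)\ge(m/n)\MM(n)$.

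\paragraph{Lower bound in Theorem \ref{theo:memory}.}
We cut the computation into pieces, in the manner of \citet{HK}. After every $R_m$ charged instructions, return all $md$ registers as a message. Their contents are constants for the next piece. The observations that have not yet been loaded are independent of the past, so replacing them by a new sample does not change the law of the result. The program is thus a protocol with $J\le1+T/R_m$ rounds, and Lemma \ref{lem:risk} gives the bound.

\paragraph{Lower bound in Theorem \ref{theo:asymp}.}
Take $m=\kappa d$ and $J=\lceil\kappa Nd/R_m\rceil$. The family $(\Sigma_\Theta)$ does not depend on $N$, while $\delta\to0$. Let $r_N(\Theta)\in[0,1]$ be the integrand in Lemma \ref{lem:risk}.

The cube $\mathcal K=[-1/p,1/p]^{p\times p}$ lies in the unit ball of the operator norm. For large $N$, place in it $\lfloor1/(p\delta)\rfloor^{p^2}$ cubes of side $2\delta$ with disjoint interiors, and average the corresponding laws $\rho_{\Theta_0}$. The resulting density is bounded uniformly in $N$, and $r_N$ has mean at least $c_0$ under it.

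If $\limsup_Nr_N\le c_0/2$ on all of $\mathcal K$, dominated convergence would give $\int_{\mathcal K}(r_N-c_0/2)_+\to0$, which is a contradiction. So $\limsup_Nr_N(\Theta)>c_0/2$ for some $\Theta$. Finally,
\[
N\,\E_\Theta\Loss(\hat A_N,\Sigma_\Theta)\ge\frac{Nd^2}{Jm}\,r_N(\Theta),
\qquad
\frac{Nd^2}{Jm}\longrightarrow\frac{R_m}{\kappa^2}\ge\frac{d^\omega}{120\kappa^2(1+\ln d)} .
\]

\paragraph{Upper bounds.}
Let $\hat\Sigma$ be the empirical covariance of $n\ge2d$ observations, and let $\hat A=\hat\Sigma^{-1/2}$. The moments of the inverse Wishart law \citep{vR} give, for every $\Sigma$,
\[
\E\,\Loss(\hat A,\Sigma)=d\left(\frac{n^2(n-1)}{(n-d)(n-d-1)(n-d-3)}-\frac{2n}{n-d-1}+1\right)\le\frac{Cd^2}{n}.
\]
Fix $\alpha$ and $\eta$. For a large fixed integer $a$ and $b=\lfloor a^\alpha\rfloor$, there is a bilinear scheme for $a\times b\times a$ products with $r\le b\,a^{\omega(1,1,\alpha)-\alpha+\eta/2}$ multiplications. Apply it recursively, depth first, with $j=\lceil\log_ad\rceil$ levels. This computes the Gram matrix of $b^j=O(d^\alpha)$ observations with $O(jr^j)$ operations and $O((ab)^j)=O(d^{1+\alpha})$ registers. Summing over blocks gives $\hat\Sigma$ at cost
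\[
O\left((1+n/d^\alpha)\,d^{\,\omega(1,1,\alpha)+\eta}\right).
\]
After multiplying $n$ by a constant, this proves the upper bounds of Theorems \ref{theo:cost} and \ref{theo:memory}. For Theorem \ref{theo:asymp}, take $\alpha=1$ and keep $n=\lfloor Nd^{2-\omega-\eta}\rfloor$ of the $N$ observations. \qed

\subsection{Proof of Corollary \ref{cor:tv}}

Put $\hat A=\hat\Sigma^{-1/2}$. By Theorem 1.1 of \citet{DMR}, the total variation distance is at least $\min\{1,\Loss(\hat A,\Sigma)^{1/2}\}/100$. Let $m=\lfloor(c_0d/(200\varepsilon))^2\rfloor$, which is at least $d^2$ when $\varepsilon\le c_0/200$. Suppose that the program has cost $R_m$. We apply Lemma \ref{lem:risk} with $J=1$ and use $\sqrt x\ge x$ on $[0,1]$. The maximal expected distance is then at least $c_0d/(100\sqrt m)\ge2\varepsilon$. So the cost exceeds $R_m$, which is at least $c\,\MM(d^2/\varepsilon^2)/\ln d$. \qed

\subsection{Proof of Lemma \ref{lem:rank}}\label{sec:rank}

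We need the following fact, which is proved in Section \ref{sec:partial}.

\begin{lem}\label{lem:partial}
Let $\mathcal Z\subset\C^{\nu\times q}$ be a subspace of dimension at least $md$. The trilinear form $\tr(Y^TAB)$ on $\mathcal Z\times\C^{\nu\times\ell}\times\C^{\ell\times q}$ has border rank at least $\MM(m)/(2(1+\ln d))$.
\end{lem}

There are finitely many shapes and paths, so it is enough to treat one. The set of $\Gamma$ for which some $a\in\mathcal E(\Gamma)$ has $k(a)\ge3S$ is semi-algebraic. Suppose that it is not null. By (S1) it contains an open cube.

\paragraph{Choosing the constants regularly in $\Gamma$.}
By (S2), select such a family $a(\Gamma)$ semi-algebraically. After shrinking the cube, we may assume that it is bounded. Let
\[
e(\Gamma,\tau)=\dist\big(a(\Gamma),\mathcal E(\Gamma,\tau)\big).
\]
This function is bounded, because $0\in\mathcal E(\Gamma,\tau)$. For fixed $\Gamma$ its lower limit as $\tau\downarrow0$ is zero, so by (S4) it tends to zero.

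By (S2), choose $s$, $(c_j)$ and $(P_j)$ as semi-algebraic functions of $(\Gamma,\tau)$, for $0<\tau\le1$, so that the family $a^\tau(\Gamma)$ given by \eqref{family} is within $e(\Gamma,\tau)+\tau$ of $a(\Gamma)$. These families are uniformly bounded. By (S4), each of their coefficients has uniformly bounded variation along the lines parallel to the axes. Hence the integral of $\|D_\Gamma a^\tau\|$ over the cube is bounded uniformly in $\tau$.

Now apply Fatou's lemma and (S3) along $\tau=1/i$. We obtain a point $\Gamma$ and a sequence $\tau\to0$ with the following properties: each of the selections $s,c_j,P_j$ is analytic near $\Gamma$, and
\begin{equation}\label{regular}
a^\tau(\Gamma)\to a(\Gamma),\qquad \|D_\Gamma a^\tau(\Gamma)\|=O(1).
\end{equation}

\paragraph{A matrix product appears.}
Choose $\lambda,\mu,U,V$ that attain the maximum in \eqref{defk} for $a(\Gamma)$, and let $\mathcal H=\nabla_V^2\Phi(U,V)$. Then $\rank\mathcal H\ge3S$. Let $\Phi^\tau(\Gamma';\cdot,\cdot)$ be formed from $a^\tau(\Gamma')$ with the same $\lambda$ and $\mu$. For $W\in\R^{\nu\times q}$, $A\in\R^{\nu\times\ell}$ and $B\in\R^{\ell\times q}$ near zero, put
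\[
U'=U+\sqrt\tau A,\qquad \Gamma'=\Gamma+\sqrt\tau B,\qquad V'=V+W-AB,
\]
and $G_\tau(W,A,B)=\Phi^\tau(\Gamma';U',V')$.

For a function $x$ of $(W,A,B)$ that is analytic near zero, write $x^W$, $x^{AB}$, $x^{WAB}$, and so on, for the part of its Taylor series that has degree one in each listed group of variables and degree zero in the others. The form $G_\tau^{WAB}$ involves only the value and the first derivative of $a^\tau$ at $\Gamma$, and this derivative comes with a factor $\sqrt\tau$. So \eqref{regular} gives
\begin{equation}\label{trilinear}
G_\tau^{WAB}\longrightarrow\Phi(U,V+W-AB)^{WAB}=-\langle\mathcal HW,AB\rangle .
\end{equation}

\paragraph{This form has small rank.}
The product $AB$ cancels in the input of the program:
\[
(U',\;U'\Gamma'+\tau V')=\Big(U+\sqrt\tau A,\;\;U\Gamma+\sqrt\tau\,(A\Gamma+UB)+\tau(V+W)\Big).
\]
The inputs are therefore affine in $(W,A,B)$, and the constants $s$ and $c_j$ depend on $B$ alone. None of them has a part that involves two groups of variables.

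We now count products as in \citet{Strassen}. Append to the program the products $c_jf_j$ and their squares, so that it has at most $5R$ multiplications. Let $\mathcal P^{AB}$ be the span of the forms $x^Ay^B$ and $y^Ax^B$, over all its multiplications $x\cdot y$. Define $\mathcal P^{WA}$ and $\mathcal P^{WB}$ in the same way. Let
\[
\mathcal Q=\mathcal P^{AB}\otimes\{\text{linear forms in }W\}+\mathcal P^{WB}\otimes\{\text{linear forms in }A\}+\mathcal P^{WA}\otimes\{\text{linear forms in }B\}.
\]
Each of the three spaces $\mathcal P$ is spanned by at most $10R$ products of two linear forms. So every element of $\mathcal Q$ has rank at most $30R$. The product rule reads
\begin{align*}
(xy)^{AB}&=x(0)y^{AB}+x^Ay^B+(x\leftrightarrow y),\\
(xy)^{WAB}&=x(0)y^{WAB}+x^Wy^{AB}+x^Ay^{WB}+x^By^{WA}+(x\leftrightarrow y),
\end{align*}
where $(x\leftrightarrow y)$ repeats the preceding terms with $x$ and $y$ exchanged. By induction, the bilinear parts of every computed value lie in the spaces $\mathcal P$, and its trilinear part lies in $\mathcal Q$.

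The remaining terms of $G_\tau$, those that involve the $P_j$, add up to an analytic function $\psi(B,w)$. It may be expensive to compute. To deal with it, restrict $W$ to a subspace $\mathcal W_\tau$ of codimension $2S$ on which all the forms $w_j^W$ vanish. Write $\psi_j=\partial\psi/\partial w_j$, evaluated at $W=0$. On this subspace the chain rule gives
\[
\psi^{WAB}=\sum_j\left(\psi_j(0)\,w_j^{WAB}+\psi_j^Aw_j^{WB}+\psi_j^Bw_j^{WA}\right),
\]
and the right-hand side belongs to $\mathcal Q$. Thus $G_\tau^{WAB}$ has rank at most $30R$ when $W$ is restricted to $\mathcal W_\tau$.

\paragraph{Conclusion.}
Along a subsequence, $\mathcal W_\tau$ converges to a subspace $\mathcal W$ of codimension $2S$. By \eqref{trilinear}, the form $\langle\mathcal HW,AB\rangle$ restricted to $W\in\mathcal W$ has border rank at most $30R$. The space $\mathcal H\mathcal W$ has dimension at least $3S-2S=md$. Lemma \ref{lem:partial} then gives $R\ge\MM(m)/(60(1+\ln d))$, which contradicts the definition of $R_m$. \qed

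\subsection{Proof of Lemma \ref{lem:flats}}\label{sec:flats}

Fix $\lambda,\mu$ that attain the maximum in \eqref{defk}. Let $\Omega$ be the set where $\mathcal H=\nabla_Z^2\Phi$ has rank $k$. Its complement is a proper algebraic set, so $\Omega$ is open and has full measure.

\paragraph{The $a_j$ do not vary along $\ker\mathcal H$.}
We use an argument of \citet{Flanders}. At a point of $\Omega$, let $\mathcal H'$ be the Hessian of $a_j$ or of $a_j^2$. By maximality, $\rank(\mathcal H+\epsilon\mathcal H')\le k$ for all $\epsilon$. For small $\epsilon$, the block of this matrix on the range of $\mathcal H$ is invertible, so its Schur complement vanishes. The term of order $\epsilon$ shows that $\mathcal H'$ vanishes as a quadratic form on $\ker\mathcal H$. Since
\[
\nabla_Z^2(a_j^2)=2a_j\nabla_Z^2a_j+2\nabla_Za_j\nabla_Za_j^T,
\]
it follows that $\nabla_Za_j$ is orthogonal to $\ker\mathcal H$.

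\paragraph{The fibres are affine.}
This step is classical \citep{HN}. For fixed $U$, the map $Z\mapsto\nabla_Z\Phi$ has constant rank on $\Omega$. It sends a small neighbourhood of $Z$ onto a manifold whose tangent space is the range of $\mathcal H$. As $\mathcal H$ is symmetric, $\ker\mathcal H$ depends locally only on the image point. The local fibre has tangent space $\ker\mathcal H$, so it is an open piece of $Z+\ker\mathcal H$. The polynomials $\nabla_Z\Phi$ and $a_j$ are constant on this piece, and hence on the whole affine space.

\paragraph{The Jacobian is constant.}
Fix $(U_0,Z_0)\in\Omega$, and let the columns of $F$ be an orthonormal basis of the range of $\mathcal H(U_0,Z_0)$. For $y=(U,v)$ near $(U_0,0)$, with $v\in\R^k$, let $E(y)$ and $E_\perp(y)$ be smooth orthonormal bases of the kernel and of the range of $\mathcal H(U,Z_0+Fv)$. Define
\[
\Psi(y,t)=(U,\zeta(y,t)),\qquad \zeta(y,t)=Z_0+Fv+E(y)t .
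\]
By the previous step, $\nabla_Z\Phi(\Psi(y,t))=\nabla_Z\Phi(\Psi(y,0))$ for all $t$. Write $\mathcal H_t=\mathcal H(\Psi(y,t))$. Differentiating in $t$ and in $v$ gives $\mathcal H_tE=0$ and $\mathcal H_t\,\partial_v\zeta=\mathcal H_0F$. Therefore
\[
\det\left(E_\perp^T\mathcal H_tE_\perp\right)\det\left(E_\perp^T\partial_v\zeta\right)=\det\left(E_\perp^T\mathcal H_0F\right).
\]
For $y$ near $(U_0,0)$, the right-hand side is nonzero, and it does not depend on $t$. Both factors on the left are polynomials in $t$, so both are nonzero constants.

The first factor shows that the whole affine space lies in $\Omega$ and that $\ker\mathcal H$ is the same at all its points. These affine spaces therefore partition $\Omega$. The absolute value of the second factor is $|\det D\Psi|$. Finally, after shrinking the neighbourhood of $(U_0,0)$, the map $y\mapsto(U,\nabla_Z\Phi(\Psi(y,0)))$ is injective. So $\Psi$ is injective, and it is a diffeomorphism onto its image. \qed

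\subsection{Proof of Lemma \ref{lem:risk}}\label{sec:risk}

We combine a bound on the trace of the Fisher information with the van Trees inequality \citep{GL}, as \citet{BHO} do for communication constraints.

Fix $\Theta\in[-2,2]^{p\times p}$. Let $\Xi_j$ be the score of the $j$th sample, and let $\mathcal F_j$ be generated by the seed and the first $j$ messages. The later samples are independent of $(\Xi_j,\mathcal F_j)$, so $\E_\Theta[\Xi_j\mid\mathcal F_J]=\E_\Theta[\Xi_j\mid\mathcal F_j]$. These variables are martingale differences. Apply Theorem \ref{theo:info} conditionally on $\mathcal F_{j-1}$. Their sum $\bar\Xi$ is centred and satisfies
\[
\E_\Theta\|\bar\Xi\|_F^2\le3Jmdp=p^2/\delta^2 .
\]

Now draw $\Theta$ from $\rho=\rho_{\Theta_0}$. Since $\delta\le p^{-1/2}$, its entries lie in $[-2,2]$. The density $\rho$ vanishes on the boundary of its support, and $\E\|\nabla\ln\rho\|_F^2=\pi^2p^2/\delta^2$. For a bounded $\mathcal F_J$-measurable matrix $\hat\Theta$, integration by parts gives
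\[
p^2=\E\big\langle\hat\Theta-\Theta,\;\bar\Xi+\nabla\ln\rho(\Theta)\big\rangle .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{vt}
\E\|\hat\Theta-\Theta\|_F^2\ge\frac{p^2\delta^2}{1+\pi^2}\ge\frac{p^2\delta^2}{11}.
\end{equation}

It remains to build $\hat\Theta$ from $\hat A$. By \eqref{model},
\[
\Sigma_\Theta=G^TG,\qquad G=\begin{pmatrix}I_\ell&\Gamma\\0&\tau K_\Theta\end{pmatrix},
\qquad
\Loss:=\Loss(\hat A,\Sigma_\Theta)=\|G\hat A^T\hat AG^T-I_d\|_F^2 .
\]
Let $P$ be the lower right $q\times q$ block of $\tau^2\hat A^T\hat A$, split into four $p\times p$ blocks. Then $\|K_\Theta PK_\Theta^T-I_q\|_F^2\le\Loss$. The second block column of $K_\Theta PK_\Theta^T-I_q$ consists of $P_{12}+\Theta P_{22}$ and $P_{22}-I_p$. Hence
\[
\|P_{12}+\Theta\|_F\le(1+\|\Theta\|_{op})\sqrt{\Loss}.
\]
Let $\hat\Theta$ be the projection of $-P_{12}$ on the support of $\rho$. Then $\|\hat\Theta-\Theta\|_F$ obeys the same bound, and it is also at most $2p\delta$.

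The entries of $\Theta-\Theta_0$ are independent, centred and bounded by $\delta$. So $\E\|\Theta\|_{op}\le1+C\delta\sqrt p\le C$ \citep[Theorem 4.4.5]{Ver}. By Markov's inequality, there is an absolute constant $C_1$ with $\mathbb P(1+\|\Theta\|_{op}>C_1)\le1/88$. Together with \eqref{vt}, this gives
\[
\E\min\{C_1^2\Loss,\,4p^2\delta^2\}\ge\frac{p^2\delta^2}{11}-\frac{4p^2\delta^2}{88}=\frac{p^2\delta^2}{22}.
\]
Since $d/5\le p\le d/4$, the number $p^2\delta^2$ lies between $d^2/(375Jm)$ and $d^2/(192Jm)$. The lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:partial}}\label{sec:partial}

We reduce to a subspace fixed by a solvable group, a standard device for border rank \citep{LM}. Let $r$ be the border rank of the form. Consider the subspaces of the same dimension as $\mathcal Z$ for which the border rank is at most $r$. They form a nonempty Zariski closed subset of a Grassmannian.

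This subset is invariant under $Y\mapsto\Delta YP$, where $\Delta$ is invertible and diagonal and $P$ is invertible and upper triangular. Indeed, the substitutions $A\mapsto\Delta^{-1}A$ and $B\mapsto BP^{-T}$ restore the form. A connected solvable group acting on a nonempty projective variety has a fixed point \citep[Theorem 10.4]{Borel}. We may therefore assume that $\mathcal Z$ is fixed.

Invariance under diagonal $\Delta$ and $P$ implies that $\mathcal Z$ is spanned by matrix units. Invariance under triangular $P$ implies that, in each row, these units fill a final segment. Let $n_b$ be the number of rows whose segment has length at least $b$. Then $\sum_{b\le q}n_b\ge md$. With $L=1+\ln d$, we have $\sum_{b\le q}1/b\le L$, so some $b\le q$ satisfies $b\,n_b\ge md/L$. Restricting to these $n_b$ rows and to the last $b$ columns gives an $n_b\times\ell\times b$ matrix product. Since $d\le2\ell$, the facts recalled in Section \ref{sec:frame} give
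\[
\ln r\ge\omega(\ln n_b,\ln\ell,\ln b)\ge\omega\big(\ln(md/b),\ln d,\ln b\big)-\ln(2L).
\]
As $b\le d\le m$, the pair $(\ln m,\ln d)$ is a convex combination of $(\ln(md/b),\ln b)$ and $(\ln b,\ln(md/b))$. The function $\omega$ is convex and symmetric, so
\[
\omega\big(\ln(md/b),\ln d,\ln b\big)\ge\omega(\ln m,\ln d,\ln d)=\ln\MM(m).
\]
Hence $r\ge\MM(m)/(2L)$. \qed

\end{document}
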